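# Dimension-Free Nonlinear Lagrangian Duality for Nonconvex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chebyshev Lagrangian closes the duality gap of a nonconvex program, but evaluating its dual function requires the global solution of a nonconvex minimax problem. We study the cost of this step for the maximum of $m$ quadratic functions on the unit ball of $\mathbb R^n$, with coefficient matrices of spectral norm at most one. Neither convexity nor a constraint qualification is assumed, and errors are additive.

We show that sum-of-squares multipliers of degree $2r$ leave a gap of at most $18\sqrt{\log(2m)/r}$, whatever the dimension. This order is attained when $r$ is large and $r^2\le m\le 2^r$. We then give a randomized method that finds a global $\epsilon$-minimizer with $(2m)^{O(1/\epsilon^2)}\log(2n)$ gradient evaluations. For small $\epsilon$ and $m\ge\epsilon^{-3}$, every randomized method needs $m^{\Omega(1/\epsilon^2)}$ evaluations in some dimension $n=m^{O(1/\epsilon^2)}$. Both upper bounds hold also for normalized quadratic matrix inequalities of order $m$.

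**Key Words.** Nonlinear Lagrangian, nonconvex quadratic optimization, duality gap, polynomial multipliers, matrix inequalities, oracle complexity.

## 1. Introduction

We are concerned with the problem

$$(\mathrm P_0)\qquad \min_{x\in X} f_0(x),\quad\text{s.t.}\quad f_i(x)\le\theta_i,\quad i=1,\dots,m,$$

where $X$ is the Euclidean unit ball of $\mathbb R^n$ and the $f_i$ are quadratic, of arbitrary inertia. An equality constraint is written as two inequalities. The optimal value is denoted by $w(\theta)$, with $w(\theta)=+\infty$ if the problem is infeasible.

The linear Lagrangian of $(\mathrm P_0)$ is easy to minimize, since this is a trust-region problem, but it may leave a large duality gap. Goh and Yang (Ref. 1) replace it by a weighted maximum of the cost and the constraints. The gap then disappears, and $(\mathrm P_0)$ reduces to a search for the level $\theta_0$ at which a minimax value crosses a threshold; see also Ref. 2. As they note in their conclusions, the difficulty has moved into the minimax problem, and the role of the nonlinear multipliers remains to be understood. This suggests two questions. How nonlinear must a tractable dual be in order to close the gap? And what does the minimax problem cost?

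For fixed $m$, the problem is solvable in polynomial time (Refs. 3–5), with a bound $n^{O(m)}$ in Ref. 4. Nearly linear-time methods are known for a single quadratic constraint (Refs. 6–8). For many constraints, rounding the semidefinite relaxation gives logarithmic approximation factors for special classes (Ref. 9), or approximate solutions of logarithmic rank (Ref. 10). Hierarchies with sum-of-squares multipliers converge for general polynomial data (Refs. 11–12), but the rates in Refs. 13–14 deteriorate with $n$.

We answer both questions for normalized quadratic data with many constraints. Let $\psi$ be the minimum over $X$ of the maximum of $m$ such functions.

(a) Multipliers of degree $2r$ certify $\psi$ to within $18\sqrt{\log(2m)/r}$. The order is sharp for large $r$ and $r^2\le m\le2^r$ (Theorems 3.2 and 3.3).

(b) A randomized method finds an $\epsilon$-minimizer with $(2m)^{O(1/\epsilon^2)}\log(2n)$ gradient evaluations (Theorem 4.2). For fixed $\epsilon$, its work is polynomial in $m$ and nearly linear in the size of the data.

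(c) For small $\epsilon$ and $m\ge\epsilon^{-3}$, the order of the exponent in (b) cannot be improved by any randomized first-order method (Theorem 5.1).

The upper bounds in (a) and (b) are proved for the largest eigenvalue of a quadratic matrix function. Thus, they cover bilinear matrix inequalities as well.

Several ingredients have earlier sources. Reweighting a moment functional to approach a rank-one matrix is developed in Ref. 15, and related de Finetti bounds, logarithmic in the dimension, appear in Ref. 16. Reweighting by a power of a maximizing linear form is the "argmax" rounding of Jeronimo, Wu, and Xu (Ref. 17). We also recall a dimension-free use of that idea for quantum pure-state consistency, which is closely related to the upper bound in (a). These two attributions are from memory, and no result of those works is used. The lower bound in (a) starts from Refs. 18–19. The lower bound in (c) uses the spiked random matrix model of Ref. 20, with a different analysis.

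Section 2 introduces the Lagrangian and a rounding lemma. Section 3 develops the duality theory with polynomial multipliers. Section 4 gives an alternative dual and the algorithm, and Section 5 proves the matching lower bound. An example and some remarks follow in Sections 6 and 7.

## 2. Chebyshev Lagrangian and a Rounding Lemma

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For $x\in\mathbb R^n$, let $\hat x=(1,x)$, with coordinates indexed from $0$ to $n$.

**Definition 2.1.** Let $F_{ab}=F_{ba}$, $0\le a,b\le n$, be symmetric matrices of order $m$. Put

$$F(u,v)=\sum_{a,b}u_av_bF_{ab},\qquad F(x)=F(\hat x,\hat x).$$

The function $F$ is *normalized* if the block matrix $\mathbf F=[F_{ab}]$ satisfies $\|\mathbf F\|\le1$. Its Chebyshev Lagrangian and minimax value are

$$\mathscr L(x)=\lambda_{\max}(F(x)),\qquad \psi=\min_{x\in X}\mathscr L(x).$$

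Throughout, $F$ is normalized and $\ell=\log(2m)$. In the *diagonal case* $F=\operatorname{diag}(f_1,\dots,f_m)$, we have $\mathscr L=\max_if_i$. Normalization then means that each $f_i(x)=\hat x^T\hat A_i\hat x$ has $\|\hat A_i\|\le1$, and such an $f_i$ is also called normalized.

Since $F(u,v)=(u^T\otimes I)\mathbf F(v\otimes I)$, we have $\|F(u,v)\|\le|u||v|$. In particular, $\|F(x)\|\le2$ on $X$.

**Definition 2.2.** A *moment matrix* is a matrix

$$M=\begin{pmatrix}1&\mu^T\\ \mu&\mu\mu^T+\Sigma\end{pmatrix},\qquad \Sigma\succeq0,\quad |\mu|^2+\operatorname{tr}\Sigma\le1.$$

We call $\Sigma$ its covariance and put $F[M]=\sum_{a,b}M_{ab}F_{ab}$.

The next lemma shows that the error in replacing $M$ by a point of $X$ is controlled by the largest eigenvalue of $\Sigma$, even when its trace is large.

**Lemma 2.1. Rounding.** Write $\Sigma=\sum_jw_jw_j^T$ with orthogonal $w_j$. With independent uniform signs $\sigma_j$, let

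$$g=\sum_j\sigma_jw_j,\qquad z=\mu+g,\qquad x=z/\max\{1,|z|\}.$$

Then

$$\mathbb E\|F(x)-F[M]\|\le9\sqrt{\ell\|\Sigma\|}.$$

Consequently, $\psi\le\lambda_{\max}(F[M])+9\sqrt{\ell\|\Sigma\|}$.

**Proof.** Put $\tau=\|\Sigma\|$ and identify $w_j$ with $(0,w_j)$. We use the inequality

$$\mathbb E\Big\|\sum_j\sigma_jB_j\Big\|\le\sqrt{2\ell}\,\Big\|\sum_jB_j^2\Big\|^{1/2}\tag{1}$$

for symmetric matrices $B_j$ of order $m$ (Ref. 21, Theorem 4.1.1). For every $u\in\mathbb R^{n+1}$,

$$\sum_jF(u,w_j)^2=(u^T\otimes I)\,\mathbf F\Big(\sum_jw_jw_j^T\otimes I\Big)\mathbf F\,(u\otimes I)\preceq\tau|u|^2I.\tag{2}$$

Now,

$$F(z)-F[M]=2\sum_j\sigma_jF(\hat\mu,w_j)+\sum_{j\ne k}\sigma_j\sigma_kF(w_j,w_k).$$

By (1)–(2), the first term has expected norm at most $2|\hat\mu|\sqrt{2\ell\tau}$.

Let $S$ be a uniformly random set of indices, and let $g_S=\sum_{j\in S}\sigma_jw_j$. The second term equals $4\,\mathbb E_SF(g_S,g_{S^c})$. Condition on $S$ and $g_S$ and apply (1)–(2). Since $\mathbb E|g_S|^2=\operatorname{tr}\Sigma/2$, the expected norm of this term is at most $4\sqrt{\operatorname{tr}\Sigma/2}\,\sqrt{2\ell\tau}$. The Cauchy–Schwarz inequality and $|\hat\mu|^2+\operatorname{tr}\Sigma\le2$ give

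$$\mathbb E\|F(z)-F[M]\|\le\sqrt{48\,\ell\tau}\le7\sqrt{\ell\tau}.$$

Next, $|g|^2=\operatorname{tr}\Sigma$, so $|z|^2\le1+2\mu^Tg$ and $|z|^2\le2$. Hence, $|x-z|\le(\mu^Tg)_+$, whose expectation is at most $\sqrt\tau/2$. Since $F(x)-F(z)=F(\hat x-\hat z,\hat x+\hat z)$,

$$\mathbb E\|F(x)-F(z)\|\le(\sqrt2+\sqrt3)\sqrt\tau/2\le2\sqrt{\ell\tau}.$$

Adding the two estimates proves the lemma. □

## 3. Duality Theory with Polynomial Multipliers

**Definition 3.1.** A *multiplier of degree $2r$* is a finite sum $\Lambda(x)=\sum_kq_k(x)q_k(x)^T$, where each $q_k$ is an $m$-vector of polynomials of degree at most $r$. A level $\gamma$ is *$r$-certified* if, for some such $\Lambda$,

$$\langle\Lambda(x),F(x)-\gamma I\rangle=1+s_0(x)+s_1(x)(1-|x|^2),\tag{3}$$

where $s_0$ and $s_1$ are sums of squares of degrees at most $2r+2$ and $2r$. The dual value $\phi_r$ is the supremum of the $r$-certified levels.

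For fixed $\gamma$, (3) is a semidefinite feasibility problem. In the diagonal case, its left side is $\sum_i\lambda_i(x)[f_i(x)-\gamma]$, with sums of squares $\lambda_i$. By the S-lemma, $\phi_0$ is the ordinary linear Lagrangian dual value.

**Theorem 3.1. Weak Duality.** For every $r$, $\phi_r\le\psi$.

**Proof.** The right side of (3) is positive on $X$, and $\Lambda(x)\succeq0$. Thus, $F(x)\preceq\gamma I$ is impossible for $x\in X$. □

**Theorem 3.2. Dimension-Free Duality Gap.** Let $r\ge1$. Every $\gamma<\psi-18\sqrt{\ell/r}$ is $r$-certified. Hence,

$$0\le\psi-\phi_r\le18\sqrt{\log(2m)/r}.$$

**Proof.** Suppose that $\gamma$ is not $r$-certified. In the space of polynomials of degree at most $2r+2$, the convex cone of all

$$s_0+s_1(1-|x|^2)+\langle\Lambda,\gamma I-F\rangle$$

does not contain $-1$. So, there is a nonzero linear functional $E$ that is nonnegative on this cone.

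We have $E(1)>0$. Otherwise, the inequalities $E(x^{2\alpha}|x|^2)\le E(x^{2\alpha})$ would give $E(x^{2\alpha})=0$ for all multi-indices of order at most $r+1$, and the Cauchy–Schwarz inequality would give $E=0$. Scale $E$ so that $E(1)=1$.

Let $a=(a_0,a')$ maximize

$$P(a)=E\big((a^T\hat x)^{2r+2}\big)$$

on the unit sphere of $\mathbb R^{n+1}$, and put $\omega=E((a^T\hat x)^{2r})$. Comparison with $(1,0,\dots,0)$ gives $P(a)\ge1$. Also, $P(a)\le2\omega$, because $2-(a^T\hat x)^2$ is $1-|x|^2$ plus a sum of squares of affine functions. Thus, $\omega>0$, and we may define

$$M=\omega^{-1}E\big((a^T\hat x)^{2r}\hat x\hat x^T\big).$$

Nonnegativity of $E$ on the cone shows that $M\succeq0$, $M_{00}=1$, and $\operatorname{tr}M\le2$. So, $M$ is a moment matrix. The multipliers $(a^T\hat x)^{2r}qq^T$ with constant $q$ show that $F[M]\preceq\gamma I$.

Put $\alpha=P(a)/\omega\le2$. The first-order and second-order optimality conditions at $a$ read

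$$Ma=\alpha a,\qquad b^TMb\le\frac{\alpha|b|^2}{2r+1}\quad\text{for all }b\perp a.\tag{4}$$

Decomposing $(1,0,\dots,0)$ along $a$ and $a^\perp$, we obtain $1\le\alpha a_0^2+2/(2r+1)$. That is,

$$\alpha a_0^2\ge(2r-1)/(2r+1).$$

Let $h\in\mathbb R^n$ be a unit vector, and let $b=(-c,h)$ with $c=h^Ta'/a_0$. Then $b\perp a$ and $|b|^2\le1/a_0^2$. By (4),

$$h^T\Sigma h\le h^T\Sigma h+(h^T\mu-c)^2=b^TMb\le\frac{\alpha^2}{(2r+1)\,\alpha a_0^2}\le\frac4{2r-1}\le\frac4r.$$

Lemma 2.1 now gives $\psi\le\gamma+18\sqrt{\ell/r}$. □

For $(\mathrm P_0)$, the theorem places the dual bound between two values of the perturbation function.

**Corollary 3.1.** Let $f_0,\dots,f_m$ be normalized, let $|\theta_i|\le2$ for $0\le i\le m$, and put $\epsilon_r=54\sqrt{\log(2m+2)/r}$. If

$$\theta_0<w(\theta_1+\epsilon_r,\dots,\theta_m+\epsilon_r)-\epsilon_r,$$

then there are sums of squares $\lambda_i$ of degree at most $2r$, and $s_0,s_1$ as in (3), with

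$$\sum_{i=0}^m\lambda_i(x)[f_i(x)-\theta_i]=1+s_0(x)+s_1(x)(1-|x|^2).$$

Conversely, such an identity implies $\theta_0<w(\theta_1,\dots,\theta_m)$.

**Proof.** The hypothesis gives $\max_{0\le i\le m}[f_i-\theta_i]>\epsilon_r$ on $X$. Apply Theorem 3.2 to the normalized functions $(f_i-\theta_i)/3$, with $\gamma=0$. The converse follows by evaluating the identity at feasible points. □

Both of our lower bounds replace a system of equations by a few signed sums of them. The block construction below resembles those used to approximate a ball by polytopes (Ref. 22).

**Lemma 3.1.** For integers $1\le k\le N$, there is a set $\mathcal S\subset\{-1,1\}^N$ of at most $2^{k+7}N/k$ vectors such that

$$\max_{s\in\mathcal S}s^Ty\ge\tfrac16\sqrt{k/N}\,\|y\|_1\qquad\text{for all }y\in\mathbb R^N.$$

**Proof.** Let $b=\lceil N/k\rceil\le2N/k$ and $R=64b$. Choose $h_1,\dots,h_R$ independently and uniformly in $\{-1,1\}^b$. For a unit vector $y\in\mathbb R^b$, the fourth-moment bound gives $\mathbb E|h_1^Ty|\ge1/\sqrt3$. By symmetrization and the contraction principle (Ref. 23),

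$$\mathbb E\sup_{|y|=1}\Big[\mathbb E|h_1^Ty|-\frac1R\sum_j|h_j^Ty|\Big]\le2\sqrt{b/R}=\frac14.$$

So, we can fix the $h_j$ with $R^{-1}\sum_j|h_j^Ty|\ge|y|/4$ for all $y\in\mathbb R^b$.

Pad $y\in\mathbb R^N$ with zeros and split it into $k$ blocks $y^1,\dots,y^k$ of length $b$. Let $\mathcal S$ consist of the vectors $(\pm h_j,\dots,\pm h_j)$, truncated to length $N$. Then

$$\max_{s\in\mathcal S}s^Ty\ge\frac1R\sum_j\sum_i|h_j^Ty^i|\ge\frac14\sum_i|y^i|\ge\frac{\|y\|_1}{4\sqrt b}.$$

Both assertions follow from $b\le2N/k$. □

**Theorem 3.3. Sharpness of the Gap.** There are absolute constants $c,r_0>0$ with the following property. If $r\ge r_0$ and $r^2\le m\le2^r$, then some normalized diagonal $F$ of order $m$, in $O(r)$ variables, satisfies

$$\psi-\phi_r\ge c\sqrt{\log m/r}.$$

**Proof.** We use the following theorem of Grigoriev and Schoenebeck (Refs. 18–19). There are an integer $D$ and a constant $c_0\in(0,1)$ such that, for all large $\nu$, some system of $Q=D\nu$ equations $\zeta_i\zeta_j\zeta_k=\pm1$ in $\nu$ variables has two properties.

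(i) Every vector of signs violates at least $Q/4$ equations.

(ii) There is a linear functional $E$ on the polynomials of degree at most $c_0\nu$, with $E(1)=1$, that is nonnegative on squares and vanishes on the multiples of each $\zeta_i^2-1$ and of each equation, within that degree.

Take $\nu=\lceil(2r+4)/c_0\rceil$. Discard unused variables, let $d_i$ be the number of occurrences of $\zeta_i$, and put $x_i=\sqrt{d_i/(3Q)}\,\zeta_i$. With the equation $\zeta_i\zeta_j\zeta_k=b$, associate the four polynomials

$$\zeta_i^2-1,\quad\zeta_j^2-1,\quad\zeta_k^2-1,\quad\zeta_i\zeta_j-b\zeta_k,$$

each divided by $5Q$. This gives quadratics $q_1,\dots,q_N$, with $N=4Q=\Theta(r)$.

After homogenization with a variable $x_0$, the sum of their absolute values is at most

$$\tfrac15\big(\tfrac92|x|^2+\tfrac72x_0^2\big).$$

Thus, every signed sum of the $q_j$ is normalized.

Give a zero coordinate the sign $+1$. If the signs of a real vector $\zeta$ violate an equation, then one of the four associated polynomials has absolute value at least $1/2$ before scaling. By (i), $\|q(x)\|_1\ge1/40$ for all $x$.

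Apply Lemma 3.1 with $\lfloor(\log_2m)/3\rfloor$ blocks. For large $r$, this number lies between $1$ and $N$, and $|\mathcal S|\le m$ because $m\ge r^2$. Let the $f_i$ be the functions $s^Tq$, $s\in\mathcal S$, repeated if necessary. Then $\psi\ge c\sqrt{\log m/r}$.

Finally,

$$\zeta_i\zeta_j-b\zeta_k=\zeta_k(\zeta_i\zeta_j\zeta_k-b)-\zeta_i\zeta_j(\zeta_k^2-1).$$

By (ii), $E$ therefore vanishes on the product of any $f_i$, or of $1-|x|^2$, with a polynomial of degree at most $2r$. Applying $E$ to (3) gives $-\gamma E(\operatorname{tr}\Lambda)\ge1$, so $\gamma<0$. Hence, $\phi_r\le0$. □

## 4. Alternative Dual and a Global Algorithm

The semidefinite problem (3) is of size about $mn^r$. We now remove $n$ from the base of this power by using constant multipliers and a proximal term of bounded trace.

**Definition 4.1.** Let $\mathcal D$ be the set of pairs $(\Lambda,Y)$ of positive semidefinite matrices, of orders $m$ and $n$, with $\operatorname{tr}\Lambda=1$ and $\operatorname{tr}Y\le1$. For $\kappa>0$ and a center $c\in X$, put

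$$L_c(x,\Lambda,Y)=\langle\Lambda,F(x)\rangle+\kappa(x-c)^TY(x-c),$$

$$d_\kappa(c)=\max_{(\Lambda,Y)\in\mathcal D}\ \min_{x\in X}L_c(x,\Lambda,Y).$$

The inner problem is a trust-region problem. Convexification would ordinarily require a proximal matrix whose trace is proportional to $n$. The next result shows that a trace of order $\ell/\epsilon$ already gives accuracy $\epsilon$.

**Theorem 4.1. Proximal Duality Gap.** We have

$$\psi-21\ell/\kappa\le\min_{c\in X}d_\kappa(c)\le\psi.$$

**Proof.** Let $x^*$ minimize $\mathscr L$ on $X$. Taking $x=c=x^*$ gives the right inequality.

For any $c$, the minimax theorem shows that $d_\kappa(c)$ is the minimum of $\lambda_{\max}(F[M])+\kappa\|S\|$ over probability distributions on $X$. Here, $M=\mathbb E\hat x\hat x^T$ and $S=\mathbb E(x-c)(x-c)^T\succeq\Sigma$. The left inequality follows from Lemma 2.1 and

$$9\sqrt{\ell\|\Sigma\|}\le\kappa\|\Sigma\|+81\ell/(4\kappa).\qquad\square$$

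Like the first dual function of Ref. 1, this bound involves an unknown, here the center. The key observation is that a poor center produces a multiplier $Y$ from which a direction toward $x^*$ can be sampled. This leads to a restarted random walk, in the spirit of Ref. 24.

A *gradient evaluation* returns $F(x)$ and all its first derivatives at a chosen point. We count real arithmetic operations, and charge $O(k^3)$ for a symmetric eigendecomposition of order $k$.

We use the following result (Refs. 6–7). Suppose that a quadratic has Hessian, and gradient at the origin, of norm at most $L\ge\delta$. Then a $\delta$-minimizer on $X$ can be found, with failure probability $\rho\le1/2$, by $(2L/\delta)^{O(1)}\log(n/\rho)$ Hessian-vector products and $n[(2L/\delta)\log(n/\rho)]^{O(1)}$ further operations.

**Algorithm 4.1.** Given $\epsilon\in(0,1]$, set

$$\delta=\epsilon/4,\quad\kappa=81\ell/\delta,\quad s=\tfrac12\sqrt{\delta/\kappa},\quad J=\lfloor s^{-2}\rfloor+1,$$

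$$G^2=4m+16\kappa^2,\qquad T=\lceil2G^2/\delta^2\rceil.$$

A *run* starts from $c=0$ and repeats the following steps $J$ times.

*Step 1.* Put $(\Lambda_1,Y_1)=(I/m,0)$. For $t=1,\dots,T$, compute a $\delta$-minimizer $x_t\in X$ of $L_c(\cdot,\Lambda_t,Y_t)$, with failure probability at most $1/(2T)$. Let $(\Lambda_{t+1},Y_{t+1})$ be the projection onto $\mathcal D$, in the Frobenius norm, of

$$(\Lambda_t,Y_t)+\frac{\sqrt2}{G\sqrt T}\Big(F(x_t),\ \kappa(x_t-c)(x_t-c)^T\Big).$$

*Step 2.* Round $M=T^{-1}\sum_t\hat x_t\hat x_t^T$ as in Lemma 2.1, and record the resulting candidate.

*Step 3.* Write $\bar Y=T^{-1}\sum_tY_t=\sum_jy_jy_j^T$ with orthogonal $y_j$. Draw $g=\sum_j\sigma_jy_j$ with independent uniform signs, and replace $c$ by the projection of $c+sg$ onto $X$.

Perform $\lceil2(64/3)^J\rceil$ independent runs, and return the candidate with the least value of $\mathscr L$.

**Theorem 4.2. Global Solution of the Minimax Problem.** With probability at least $2/3$, Algorithm 4.1 returns $x\in X$ with $\mathscr L(x)\le\psi+\epsilon$. It uses

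$$(2m)^{O(1/\epsilon^2)}\log(2n)$$

gradient evaluations and $(2m)^{O(1/\epsilon^2)}\,n\log^{O(1)}(2n)$ further operations. The implied constants are absolute.

**Proof.** Fix a minimizer $x^*$. Consider one pass through Steps 1–3, conditionally on the past, and put $e=x^*-c$. With probability at least $1/2$, all $T$ trust-region problems are solved correctly. Assume that this happens.

The ascent directions in Step 1 have Frobenius norm at most $G$, and $\mathcal D$ lies within distance $\sqrt2$ of the starting pair. The regret bound for projected gradient ascent (Ref. 25) gives

$$\max_{(\Lambda,Y)\in\mathcal D}\frac1T\sum_tL_c(x_t,\Lambda,Y)\le\frac1T\sum_tL_c(x_t,\Lambda_t,Y_t)+\frac{\sqrt2\,G}{\sqrt T}.$$

The last term is at most $\delta$, and the left side is at least $\lambda_{\max}(F[M])+\kappa\|\Sigma\|$. Comparing each $x_t$ with $x^*$, we obtain

$$\lambda_{\max}(F[M])+\kappa\|\Sigma\|\le\psi+2\delta+\kappa\,e^T\bar Ye.\tag{5}$$

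There are two cases.

(i) Suppose that $\kappa\,e^T\bar Ye\le\delta$. By Lemma 2.1 and Markov's inequality, with probability at least $1/2$ the candidate $x$ satisfies

$$\|F(x)-F[M]\|\le18\sqrt{\ell\|\Sigma\|}\le\kappa\|\Sigma\|+\delta.$$

By (5), it is then an $\epsilon$-minimizer.

(ii) Suppose that $\kappa\,e^T\bar Ye>\delta$. The variable $g^Te$ is symmetric, its variance $V=e^T\bar Ye$ exceeds $4s^2$, and its fourth moment is at most $3V^2$. The Paley–Zygmund inequality gives $\Pr(g^Te\ge s)\ge3/32$. Since $|g|^2=\operatorname{tr}\bar Y\le1$, this event implies

$$|e-sg|^2\le|e|^2-s^2.$$

Projection onto $X$ does not increase the distance to $x^*$.

Thus, with conditional probability at least $3/64$, a pass either records an $\epsilon$-minimizer or lowers $|x^*-c|^2$ by $s^2$. The latter cannot happen $J$ times in a row, because $|x^*|^2\le1<Js^2$. A run therefore succeeds with probability at least $(3/64)^J$, and all runs fail with probability at most $e^{-2}<1/3$.

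It remains to count the work. We have $J=O(\ell/\epsilon^2)$, while $T$ and $\kappa/\delta$ are polynomial in $m$ and $1/\epsilon$. The projection in Step 1 does not enlarge the range of its $Y$-argument. So, $Y_t$, $\bar Y$, and $\Sigma$ have rank at most $T$, and can be handled in factored form with $nT^{O(1)}$ operations. A Hessian-vector product for $\langle\Lambda_t,F\rangle$ is a difference of two gradients. The stated bounds follow. □

**Corollary 4.1.** Suppose that $(\mathrm P_0)$ is feasible, the $f_i$ are normalized, and $|\theta_i|\le2$. Within the bounds of Theorem 4.2, one can find, with probability at least $2/3$, a point $x\in X$ with

$$f_0(x)\le w(\theta)+\epsilon,\qquad f_i(x)\le\theta_i+\epsilon,\quad i=1,\dots,m.$$

**Proof.** Let $\theta_0$ range over a grid of $[-2,2]$ that includes the endpoints and has mesh at most $\epsilon/2$. For each $\theta_0$, minimize $\max_{0\le i\le m}[f_i-\theta_i]/3$ to accuracy $\epsilon/6$. For the grid point in $[w(\theta),w(\theta)+\epsilon/2]$, the minimum is nonpositive, so a successful call gives a point as required. Return the point of least cost among those whose constraint violations are at most $\epsilon$. □

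## 5. Lower Bound on Gradient Evaluations

**Theorem 5.1. Optimality of the Exponent.** There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $m\ge\epsilon^{-3}$. Then, in some dimension at most $m^{C/\epsilon^2}$, any randomized method that finds an $\epsilon$-minimizer with probability at least $2/3$, for every normalized diagonal $F$ of order $m$, needs at least $m^{c/\epsilon^2}$ gradient evaluations in the worst case.

The proof hides one of exponentially many multiplier directions in a family of random matrices. Let $\beta=16$ and $n=2^N$. Let $W_1,\dots,W_N$ be independent symmetric matrices of order $n$. Their entries on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ above it. Consider the two laws

$$\mathbb P_0:\ A_j=W_j,\qquad\qquad \mathbb P_1:\ A_j=W_j+\beta v_jzz^T/n,$$

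where $z$ is standard Gaussian in $\mathbb R^n$ and $v$ is uniform in $\{\pm N^{-1/2}\}^N$, independently of each other and of the $W_j$. A *query* $u$ returns all the products $A_ju$.

**Lemma 5.1.** Let $N$ be large and $p=\lfloor N/2^{24}\rfloor$. For any adaptive randomized procedure that makes $T=2^p$ queries, and any event $\mathcal E$ determined by its observations,

$$\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-0.03.$$

**Proof.** We may fix the random seed and assume that the queries $u_1,\dots,u_T$ are orthonormal. Let $P_t$ be the projection onto the span of the first $t$ queries, and let $P=P_T$. By symmetry of $A_j$, the new information at step $t$ consists of

$$w_{jt}=(I-P_t)A_ju_t,\qquad a_{jt}=u_t^TA_ju_t.$$

By rotational invariance and induction, the compressions of the $W_j$ to the unqueried subspace retain their original Gaussian laws, independently of the past (compare Ref. 20). Hence, given the past, the $w_{jt}$ and $a_{jt}$ are independent Gaussians, with covariance $(I-P_t)/n$ and variance $2/n$. Under $\mathbb P_0$, they are centered. Under $\mathbb P_1$, given also $(z,v)$, their means are

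$$\beta v_j(z^Tu_t)(I-P_t)z/n,\qquad\beta v_j(z^Tu_t)^2/n.$$

*Step 1: A typical event.* Let $\Gamma$ be the Gram matrix of the $NT$ vectors $w_{jt}$. Since $T^2\le n$, the conditional laws give

$$\mathbb E_0\Big[\|\Gamma-I\|_F^2+\sum_{j,t}a_{jt}^2\Big]\le5(NT)^2/n.$$

Put $\eta=23NT/\sqrt n$, which is less than $1$ for large $N$. With $\mathbb P_0$-probability at least $0.99$,

$$\|\Gamma-I\|\le\eta,\qquad\sum_{j,t}a_{jt}^2\le\eta^2.\tag{6}$$

Fix observations satisfying (6), and put

$$B_j=\sum_tw_{jt}u_t^T,\qquad B=B(v)=\sum_jv_jB_j.$$

Then

$$B=BP,\qquad(1-\eta)P\preceq B^TB\preceq2P,\qquad\sum_jB_jB_j^T\preceq2I.\tag{7}$$

In an orthonormal basis that begins with $u_1,\dots,u_T$, the matrix $B$ is strictly lower triangular. So, $\det(I-\beta B)=1$. Let $R=(I-\beta B)^{-1}$.

*Step 2: A bound on $R$ for most $v$.* For a word $\omega=(j_1,\dots,j_p)$, let $B_\omega=B_{j_1}\cdots B_{j_p}$. Iterating the last inequality of (7), we get

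$$\sum_\omega\|PB_\omega\|_F^2\le2^pT=2^{2p}.$$

Let $H=\mathbb E\,v^{\otimes p}(v^{\otimes p})^T$, and let $v'$ be an independent copy of $v$. Then

$$\|H\|^2\le\|H\|_F^2=\mathbb E(v^Tv')^{2p}\le\frac{(2p-1)!!}{N^p}\le\Big(\frac pN\Big)^p\le2^{-24p}.$$

Expanding $B^p$ in words gives

$$\mathbb E_v\|PB^p\|_F^2\le\|H\|\sum_\omega\|PB_\omega\|_F^2\le2^{-10p}.$$

Thus, $\|PB^p\|\le10\cdot2^{-5p}$ for at least $99\%$ of the vectors $v$. For these $v$ and for $p\ge9$, the identity $B^{p+1}=BPB^p$ yields

$$\|(\beta B)^{p+1}\|\le160\sqrt2\cdot2^{-p}\le1/2.$$

It follows that

$$\|R\|\le2\sum_{i=0}^p(16\sqrt2)^i\le K:=2^{5p}.\tag{8}$$

*Step 3: The likelihood ratio.* Fix $v$ satisfying (8). Let $Z(z,v)$ be the likelihood ratio of the observations with respect to $\mathbb P_0$, given $(z,v)$. The Gaussian laws above give

$$\log Z=\beta z^TBz+\sum_t(z^Tu_t)^2\Big[\frac\beta2\sum_jv_ja_{jt}-\frac{\beta^2}{2n}\Big(|(I-P_t)z|^2+\frac12(z^Tu_t)^2\Big)\Big].$$

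By (6),

$$\log Z\ge\beta z^TBz-\frac12\Big(\beta\eta+\beta^2\frac{|z|^2}n\Big)|Pz|^2.$$

Let $\pi$ be the centered Gaussian law with covariance $RR^T$. Since $\det R=1$, its density with respect to the standard Gaussian law is

$$\exp\big(\beta z^TBz-\beta^2|Bz|^2/2\big).$$

Changing measure to $\pi$, and using Jensen's inequality and (7), we find

$$\log\mathbb E_zZ\ge-\beta^2\,\mathbb E_\pi\Big[\Big(\eta+\Big|\frac{|z|^2}n-1\Big|\Big)|Pz|^2\Big].\tag{9}$$

Under $\pi$, we have $\mathbb E|Pz|^4\le3K^4T^2$. The matrix $RR^T-I$ has rank at most $2T$ and norm at most $K^2$. Hence, $|z|^2/n$ has mean within $2TK^2/n$ of $1$, and variance at most $2K^4/n$. By the Cauchy–Schwarz inequality, the absolute value of the right side of (9) is

$$O(K^4NT^2/\sqrt n)=O(N2^{22p-N/2}),$$

which tends to zero.

Averaging over $v$, we conclude that, for large $N$, the density of the observations under $\mathbb P_1$ is at least $0.98$ times their density under $\mathbb P_0$ on the event (6). Therefore,

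$$\mathbb P_1(\mathcal E)\ge0.98\,[\mathbb P_0(\mathcal E)-0.01]\ge\mathbb P_0(\mathcal E)-0.03.\qquad\square$$

**Proof of Theorem 5.1.** Put

$$k=\lfloor(\log_2m)/3\rfloor,\qquad N=\Big\lfloor\frac k{2(7200\,\epsilon)^2}\Big\rfloor.$$

For small $\epsilon_0$, $N$ is as large as needed and $1\le k\le2N$. Below, $o(1)$ refers to $N\to\infty$.

On the unit ball of $\mathbb R^n\times\mathbb R^N$, define

$$q_j(x,y)=\frac{x^TA_jx-\beta y_j}{\sqrt N},\qquad q_{N+j}(x,y)=y_j^2-\frac1{4N},\qquad j=1,\dots,N.$$

Take $\mathcal S\subset\{-1,1\}^{2N}$ from Lemma 3.1, with $k$ blocks. Then $|\mathcal S|\le2^k\epsilon^{-2}\le m$. Let the $f_i$ be the functions $s^Tq/50$, $s\in\mathcal S$, repeated if necessary. One query suffices to answer one gradient evaluation.

For each vector of signs $s$, the matrix $N^{-1/2}\sum_js_jW_j$ has the same law as $W_1$. Its norm exceeds $3$ with probability at most $2e^{-n/4}$ (Ref. 26). So, with probability $1-o(1)$, all $2^N$ such matrices have norm at most $3$, and $|z|^2\le2n$. On this event, every signed sum of the $q_j$ has a coefficient matrix of norm at most $3+2\beta+\beta/2<50$. Hence, $F$ is normalized under either law.

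Consider $\mathbb P_0$ on this event. For $(x,y)$ in the ball, put $\rho=\|y\|_1/\sqrt N$. Testing the first $N$ functions against the signs of $y$ gives

$$\sum_{j\le N}|q_j|\ge\beta\rho-3.$$

With $a=1/(2\sqrt N)$, we also have $|y_j^2-a^2|\ge a(a-|y_j|)$, and so

$$\sum_{j\le N}|q_{N+j}|\ge1/4-\rho/2.$$

Considering $\rho\ge1/4$ and $\rho<1/4$ separately, we obtain $\|q\|_1\ge1/8$. By Lemma 3.1,

$$\psi\ge\frac1{2400}\sqrt{\frac k{2N}}\ge3\epsilon.$$

Under $\mathbb P_1$, take $x=z/\sqrt{2n}$ and $y=v/2$. This point lies in the ball with probability $1-o(1)$. At this point, $q_{N+j}=0$ and

$$\sqrt N\,q_j=\frac{z^TW_jz}{2n}+\frac{\beta v_j}2\Big(\frac{|z|^4}{n^2}-1\Big).$$

Thus, $\|q\|_1$ is of order $\sqrt{N/n}$ in probability. Since $n=2^N$ and $\epsilon$ is at least a constant times $N^{-1/2}$, we have $\psi\le\epsilon$ with probability $1-o(1)$.

Suppose that a method always succeeds with probability at least $2/3$ using fewer than $2^p$ evaluations, with $p$ as in Lemma 5.1. Run it with this budget, and use one more query to evaluate $\mathscr L$ at its output. Let $\mathcal E$ be the event that it does not output a point of the ball with value below $3\epsilon$. Then

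$$\mathbb P_0(\mathcal E)\ge1-o(1),\qquad\mathbb P_1(\mathcal E)\le1/3+o(1),$$

contrary to Lemma 5.1. Since $N=\Theta(\epsilon^{-2}\log m)$, both $2^p$ and the dimension $2^N+N$ are $m^{\Theta(1/\epsilon^2)}$. □

## 6. Illustrative Example

Consider the $2n+1$ normalized functions $1-|x|^2$ and $\pm x_j$, $j=1,\dots,n$. Their minimax value $\psi$ on $X$ is the positive root of

$$n\gamma^2+\gamma=1,$$

attained at $x=\psi(1,\dots,1)$. All of these functions have mean zero on the unit sphere, and the first is nonnegative on $X$. Hence, the linear dual value is $\phi_0=0$.

For $0<\gamma<\psi$, use the multipliers $2\gamma$ and $(x_j\pm\gamma)^2$. Then

$$2\gamma(1-|x|^2-\gamma)+\sum_j\big[(x_j+\gamma)^2(x_j-\gamma)+(x_j-\gamma)^2(-x_j-\gamma)\big]=2\gamma(1-\gamma-n\gamma^2).$$

The right side is a positive constant, and division by it gives (3). Thus, $\phi_1=\psi$: constant multipliers leave the whole gap, while quadratic multipliers close it in every dimension.

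## 7. Concluding Remarks

For normalized quadratic data on a ball, one quantity, $\epsilon^{-2}\log m$, governs the Chebyshev Lagrangian when the constraints are numerous. It is the order of the multiplier degree needed to certify accuracy $\epsilon$. It is also the order of the logarithm of the number of gradient evaluations needed to attain that accuracy, apart from the factor $\log(2n)$ in the upper bound.

The results have limitations. Accuracy is additive and is measured against spectral norms, so the bounds say little about constraints whose natural scale is much smaller, such as $x_j^2\le1/n$. Corollary 4.1 gives approximate feasibility only. The constants in Algorithm 4.1 are too large for direct practical use.

The lower bounds match the upper bounds only in the stated ranges, $r^2\le m\le2^r$ and $m\ge\epsilon^{-3}$. Theorem 5.1 concerns gradient evaluations, and does not bound the time of methods that read all the coefficients. Finally, Theorem 3.2 gives the cost a polynomial multiplier, just like the constraints, which reflects their symmetric treatment in Ref. 1. We have not determined whether the same rate holds when the multiplier of the cost is fixed at one.

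## References

1. GOH, C. J., and YANG, X. Q., *Nonlinear Lagrangian Theory for Nonconvex Optimization*, Journal of Optimization Theory and Applications, Vol. 109, pp. 99–121, 2001.
2. RUBINOV, A., and YANG, X. Q., *Lagrange-Type Functions in Constrained Non-Convex Optimization*, Kluwer, 2003.
3. BARVINOK, A. I., *Feasibility Testing for Systems of Real Quadratic Equations*, Discrete and Computational Geometry, Vol. 10, pp. 1–13, 1993.
4. GRIGORIEV, D., and PASECHNIK, D. V., *Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets*, Computational Complexity, Vol. 14, pp. 20–52, 2005.
5. BIENSTOCK, D., *A Note on Polynomial Solvability of the CDT Problem*, SIAM Journal on Optimization, Vol. 26, 2016.
6. HAZAN, E., and KOREN, T., *A Linear-Time Algorithm for Trust Region Problems*, Mathematical Programming, Vol. 158, 2016.
7. CARMON, Y., and DUCHI, J. C., *Analysis of Krylov Subspace Solutions of Regularized Nonconvex Quadratic Problems*, Advances in Neural Information Processing Systems, Vol. 31, 2018.
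8. WANG, A. L., and KILINÇ-KARZAN, F., *The Generalized Trust Region Subproblem: Solution Complexity and Convex Hull Results*, Mathematical Programming, Vol. 191, 2022.
9. NEMIROVSKI, A., ROOS, C., and TERLAKY, T., *On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center*, Mathematical Programming, Vol. 86, 1999.
10. SO, A. M. C., YE, Y., and ZHANG, J., *A Unified Theorem on SDP Rank Reduction*, Mathematics of Operations Research, Vol. 33, 2008.
11. LASSERRE, J. B., *Global Optimization with Polynomials and the Problem of Moments*, SIAM Journal on Optimization, Vol. 11, 2001.
12. SCHERER, C. W., and HOL, C. W. J., *Matrix Sum-of-Squares Relaxations for Robust Semi-Definite Programs*, Mathematical Programming, Vol. 107, 2006.
13. BALDI, L., and MOURRAIN, B., *On the Effective Putinar's Positivstellensatz and Moment Approximation*, Mathematical Programming, Vol. 200, 2023.
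14. FANG, K., and FAWZI, H., *The Sum-of-Squares Hierarchy on the Sphere and Applications in Quantum Information Theory*, Mathematical Programming, Vol. 190, 2021.
15. BARAK, B., KOTHARI, P. K., and STEURER, D., *Quantum Entanglement, Sum of Squares, and the Log Rank Conjecture*, Proceedings of STOC, 2017.
16. BRANDÃO, F. G. S. L., and HARROW, A. W., *Quantum de Finetti Theorems under Local Measurements with Applications*, Communications in Mathematical Physics, Vol. 353, 2017.
17. JERONIMO, F. G., WU, P., and XU, H., Preprints on argmax rounding for sum-of-squares relaxations and quantum de Finetti theorems, 2026 (cited from memory).
18. GRIGORIEV, D., *Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity*, Theoretical Computer Science, Vol. 259, 2001.
19. SCHOENEBECK, G., *Linear Level Lasserre Lower Bounds for Certain k-CSPs*, Proceedings of FOCS, 2008.
20. SIMCHOWITZ, M., EL ALAOUI, A., and RECHT, B., *Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law*, Proceedings of STOC, 2018.
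21. TROPP, J. A., *An Introduction to Matrix Concentration Inequalities*, Foundations and Trends in Machine Learning, Vol. 8, 2015.
22. BRIEDEN, A., GRITZMANN, P., KANNAN, R., KLEE, V., LOVÁSZ, L., and SIMONOVITS, M., *Deterministic and Randomized Polynomial-Time Approximation of Radii*, Mathematika, Vol. 48, 2001.
23. LEDOUX, M., and TALAGRAND, M., *Probability in Banach Spaces*, Springer, 1991.
24. SCHÖNING, U., *A Probabilistic Algorithm for k-SAT and Constraint Satisfaction Problems*, Proceedings of FOCS, 1999.
25. ZINKEVICH, M., *Online Convex Programming and Generalized Infinitesimal Gradient Ascent*, Proceedings of ICML, 2003.
26. DAVIDSON, K. R., and SZAREK, S. J., *Local Operator Theory, Random Matrices and Banach Spaces*, Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, 2001.
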